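\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short, Explicit Proof of Extreme Superactivation
for Quantum Zero-Error Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cubitt and Smith proved that two quantum channels, each unable to carry a
classical bit with zero error however often it is used, can together carry
a qubit perfectly. Their proof is non-constructive, and uses algebraic
geometry and a random choice of subspace. We give a short proof by explicit
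construction. The two channels are built from a single pattern of
$4\times4$ matrices, evaluated at $1+\sqrt2$ and at $1-\sqrt2$. A
sum-of-squares identity shows that the first channel has no zero-error
classical capacity, and a field automorphism exchanging $\pm\sqrt2$
transfers this conclusion to the second. For every integer $r\geq2$ we
obtain channels of input dimension $4r$ with $C_0(\cE_1)=C_0(\cE_2)=0$ and
$Q_0(\cE_1\ox\cE_2)\geq\log_2r$. Taking $r=12$ recovers the theorem of
Cubitt and Smith with its original dimensions, and taking $r=2$ lowers the
input dimension from $48$ to $8$.
\end{abstract}

\section{Introduction}

Shannon asked how fast one can communicate over a noisy channel if the
receiver is never allowed to make a mistake~\cite{Shannon}. For a quantum
channel the question can be put for classical messages~\cite{MA} or for
quantum ones, and the answers are the zero-error capacities $C_0$ and
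$Q_0$. They satisfy $Q_0\leq C_0$, so a channel with $C_0=0$ is useless on
its own for both tasks.

A quantum channel that is useless on its own may become useful beside
another useless channel. Smith and Yard discovered this
\emph{superactivation} for the ordinary quantum capacity~\cite{SY}. Cubitt,
Chen and Harrow established it for $C_0$~\cite{CCH}, and Duan independently
obtained a one-shot version~\cite{Duan}. Cubitt and Smith~\cite{CS} then
proved the extreme form: there are channels with input dimension $48$,
output dimension $54720$ and $1140$ Kraus operators such that
$C_0(\cE_1)=C_0(\cE_2)=0$ and $Q_0(\cE_1\ox\cE_2)\geq1$.

The hard part is to control \emph{all} tensor powers of \emph{both}
channels. Refs.~\cite{CCH,CS} do this by choosing a subspace at random from
a subvariety of a Grassmannian. They show that the bad subspaces form a
countable union of algebraic sets, use unextendible product bases to argue
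that this union has measure zero, and decompose the subvariety to show that
the remaining conditions hold with positive probability. Shirokov and
Shulman later gave an explicit example of the extreme form with input
dimension $8$~\cite{SS}. Their result concerns the one-shot capacities, so
it excludes communication only over a single use of each channel.

Here we prove the full asymptotic theorem with an explicit example and a
calculation that can be checked by hand. We treat one channel with a
partial-transpose criterion of Li, Wang and Duan~\cite{LWD}, which covers
all tensor powers at once. That criterion cannot hold for both of two
orthogonal subspaces, and such a pair is what the construction needs. The
new step is to choose the orthogonal subspaces to be \emph{Galois
conjugates}. Conjugation destroys the positivity in the criterion but
preserves its conclusion, so the second channel needs no further
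calculation.

The surrounding framework is not new. The use of orthogonal subspaces with
maximally entangled inputs comes from Refs.~\cite{CHLMW,CCH,Duan}, the
passage from matrix subspaces to channels from Refs.~\cite{Duan,CCH}, and
the use of block matrices with equal diagonal blocks from Ref.~\cite{SS}.
We prove everything that we use from these works and from Ref.~\cite{LWD},
so the argument rests only on linear algebra and one textbook fact about
fields.

Section~\ref{sec:prelim} fixes notation and recalls that fact.
Section~\ref{sec:sufficient} reduces the problem to three conditions on a
pair of matrix subspaces. Section~\ref{sec:existence} exhibits such a pair
and ends with the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:conclusions} comments on the method.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Channels}

A channel is a map $\cE(\rho)=\sum_jK_j\rho K_j^\dagger$ whose Kraus
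operators satisfy $\sum_jK_j^\dagger K_j=I$. States $\rho,\tau$ can be told
apart with certainty precisely when they are orthogonal, $\tr\rho\tau=0$.
Let $m_k$ be the largest number of inputs to $\cE^{\ox k}$ with pairwise
orthogonal outputs. Let $q_k$ be the largest dimension of an input subspace
on which $\cE^{\ox k}$ can be exactly undone by another channel. Then
\begin{equation}
  C_0(\cE)=\sup_{k\geq1}\frac{\log_2m_k}{k},\qquad
  Q_0(\cE)=\sup_{k\geq1}\frac{\log_2q_k}{k}.
\end{equation}

Write $\cM_d$ for the complex $d\times d$ matrices. We identify
$M\in\cM_d$ with the vector
$\ket{M}=\sum_{i,j}M_{ij}\ket{i,j}\in\CC^d\ox\CC^d$, and call the two
factors the row and column systems. For column vectors $x,y$, with complex
conjugates $\bar x,\bar y$, we have $x^TMy=\langle\bar x,\bar y|M\rangle$.

The \emph{partial transpose} $R\mapsto R^\Gamma$ transposes the column
system. It is the linear map given by
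\begin{equation}\label{eq:pt}
  \bigl(\ket{i,j}\bra{k,l}\bigr)^\Gamma=\ket{i,l}\bra{k,j},
\end{equation}
and it satisfies
\begin{equation}\label{eq:pt-product}
  \bra{\bar x,\bar y}R\ket{\bar x,\bar y}
  =\bra{\bar x,y}R^\Gamma\ket{\bar x,y}.
\end{equation}
In a tensor product of matrix spaces, the row system consists of all the
row factors and the column system of all the column factors. Thus
$\ket{M\ox N}=\ket M\ox\ket N$ and
$(R_1\ox R_2)^\Gamma=R_1^\Gamma\ox R_2^\Gamma$. We write $F_d$ for the swap
on $\CC^d\ox\CC^d$, and $R>0$ to mean that $R$ is positive definite.

\subsection{Field Automorphisms}\label{sec:fields}

Every automorphism of a subfield of $\CC$ extends to a field automorphism
of $\CC$ (see e.g.\ Ref.~\cite{Yale}). One extends it first by fixing each
element of a transcendence basis, and then to the algebraic closure.
Applied to $\QQ(\sqrt2)$, this gives a bijection $\sigma:\CC\to\CC$ that
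preserves sums and products, fixes $\QQ$, and has
\begin{equation}\label{eq:sigma}
  \sigma(\sqrt2)=-\sqrt2.
\end{equation}
We apply $\sigma$ to vectors and matrices entry by entry. It then respects
matrix products, tensor products and transposes. It need not commute with
complex conjugation, and we never apply it to a conjugated expression.

\section{Sufficient Conditions for Superactivation}\label{sec:sufficient}

Zero-error communication over a channel depends only on the span of the
matrices $K_j^\dagger K_l$, its noncommutative graph~\cite{Duan,DSW}. The
property of this span that forces $C_0=0$ is strong
unextendibility~\cite{CCH}, which we phrase without complex conjugates.

\begin{definition}\label{def:su}
A subspace $G\subseteq\cM_d$ is \emph{strongly unextendible} if, for every
$k\geq1$ and all non-zero $x,y\in(\CC^d)^{\ox k}$, there are
$A_1,\dots,A_k\in G$ with
\begin{equation}
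  x^T(A_1\ox\dots\ox A_k)\,y\neq0.
\end{equation}
\end{definition}

The next lemma combines Duan's construction of a channel with a given
graph~\cite[Lemma~2]{Duan} with the Knill--Laflamme condition~\cite{KL}.

\begin{lemma}\label{lem:channels}
Suppose that subspaces $G_1,G_2\subseteq\cM_d$ and an isometry
$V:\CC^r\to\CC^d\ox\CC^d$ have these properties:
\begin{enumerate}
\item[(a)] $G_1$ and $G_2$ contain $I$ and are closed under
  $A\mapsto A^\dagger$;
\item[(b)] $G_1$ and $G_2$ are strongly unextendible;
\item[(c)] $V^\dagger(A\ox B)V$ is a multiple of the identity for all
  $A\in G_1$ and $B\in G_2$.
\end{enumerate}
Then for every integer $N\geq\max(\dim G_1,\dim G_2)$ there are channels
$\cE_1,\cE_2$ from $\CC^d$ to $\CC^{dN}$, each with $N$ linearly
independent Kraus operators, such that $C_0(\cE_1)=C_0(\cE_2)=0$ and one
use of $\cE_1\ox\cE_2$ transmits an $r$-dimensional quantum system exactly.
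\end{lemma}

\begin{IEEEproof}
By (a), we can choose Hermitian $H_1,\dots,H_{N-1}$, some possibly zero,
which together with $I$ span $G_1$. Put $H_N=-\sum_{j<N}H_j$ and
$M_j=(I+\epsilon H_j)/N$, where $\epsilon>0$ is small enough that every
$M_j>0$. The $M_j$ sum to $I$ and span $G_1$. Define
\begin{equation}
  \cE_1(\rho)=\sum_{j=1}^N\sqrt{M_j}\,\rho\,\sqrt{M_j}\ox\proj{j}.
\end{equation}
Its Kraus operators $\sqrt{M_j}\ox\ket j$ are non-zero and have orthogonal
ranges, so they are linearly independent. Define $\cE_2$ in the same way
from matrices $M'_l$ spanning $G_2$.

The outputs $\rho,\tau$ of $\cE_1^{\ox k}$ on pure inputs
$\ket\psi,\ket\varphi$ satisfy
\begin{equation}
  \tr\rho\tau=\sum_{j_1,\dots,j_k}
  \bigl|\bra\psi M_{j_1}\ox\dots\ox M_{j_k}\ket\varphi\bigr|^2.
\end{equation}
This is positive by (b), taking $x=\bar\psi$ and $y=\varphi$. By
bilinearity it is also positive for mixed inputs. Hence $m_k=1$ for all
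$k$, and $C_0(\cE_1)=0$. The same argument applies to $\cE_2$.

For the joint channel, encode with $V$. By (c),
$V^\dagger(M_j\ox M'_l)V=p_{jl}I$, where the $p_{jl}$ are positive and sum
to $1$. Therefore $\sqrt{M_j\ox M'_l}\,V=\sqrt{p_{jl}}\,V_{jl}$ for some
isometry $V_{jl}$, and a state $\rho$ on $\CC^r$ arrives as
\begin{equation}
  \sum_{j,l}p_{jl}\,V_{jl}\,\rho\,V_{jl}^\dagger\ox\proj{j,l}.
\end{equation}
The receiver reads $j,l$ and inverts $V_{jl}$, recovering $\rho$.
\end{IEEEproof}

\section{Construction of the Subspaces}\label{sec:existence}

We will use two ways of verifying condition (b). The first is a special
case of Ref.~\cite[Lemma~3]{LWD}.

\begin{lemma}\label{lem:ppt}
If $R\geq0$ has support contained in $G\subseteq\cM_d$, and $R^\Gamma>0$,
then $G$ is strongly unextendible.
\end{lemma}

\begin{IEEEproof}
Suppose that $x^T(A_1\ox\dots\ox A_k)y=0$ for all $A_1,\dots,A_k\in G$.
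Then $\ket{\bar x,\bar y}$ is orthogonal to $G^{\ox k}$, which contains the
support of $R^{\ox k}$. By Eq.~\eqref{eq:pt-product},
\begin{equation}
  0=\bra{\bar x,\bar y}R^{\ox k}\ket{\bar x,\bar y}
   =\bra{\bar x,y}(R^\Gamma)^{\ox k}\ket{\bar x,y}.
\end{equation}
Since $(R^\Gamma)^{\ox k}>0$, either $x=0$ or $y=0$.
\end{IEEEproof}

The second uses the automorphism of Section~\ref{sec:fields}.

\begin{lemma}\label{lem:galois}
If $G$ is strongly unextendible, so is the subspace $\sigma(G)$.
\end{lemma}

\begin{IEEEproof}
If $x,y$ are non-zero, so are $\sigma^{-1}(x)$ and $\sigma^{-1}(y)$. Choose
$A_1,\dots,A_k\in G$ with
$\sigma^{-1}(x)^T(A_1\ox\dots\ox A_k)\,\sigma^{-1}(y)\neq0$. Applying
$\sigma$ gives $x^T\bigl(\sigma(A_1)\ox\dots\ox\sigma(A_k)\bigr)y\neq0$.
\end{IEEEproof}

We now write down the subspaces. For real $t$, let $S_t\subset\cM_4$ be
spanned by the eight vectors
\begin{subequations}\label{eq:uv}
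\begin{align}
  \ket{u_i}&=t\ket{i,i}+\ket{i-1,i+1},\\
  \ket{v_i}&=t\ket{i,i+1}+\ket{i+1,i},
\end{align}
\end{subequations}
where $i=0,1,2,3$ and indices are taken modulo $4$. In matrix form, the
element $\sum_i(\alpha_iu_i+\beta_iv_i)$ is
\begin{equation}\label{eq:matrix}
  \begin{pmatrix}
    t\alpha_0 & t\beta_0  & \alpha_1  & \beta_3\\
    \beta_0   & t\alpha_1 & t\beta_1  & \alpha_2\\
    \alpha_3  & \beta_1   & t\alpha_2 & t\beta_2\\
    t\beta_3  & \alpha_0  & \beta_2   & t\alpha_3
  \end{pmatrix}.
\end{equation}

Fix an integer $r\geq2$. Let $G(t)\subset\cM_r\ox\cM_4=\cM_{4r}$ consist of
the block matrices $A=(A_{ab})_{a,b=1}^r$, with blocks in $\cM_4$, such
that
\begin{subequations}\label{eq:G}
\begin{gather}
  A_{11}=A_{22}=\dots=A_{rr},\\
  A_{ab}\in S_t\ \text{ and }\ A_{ba}\in S_t^T\qquad\text{for }a<b.
\end{gather}
\end{subequations}
This space has dimension $16+8r(r-1)$ and contains $I$. It is closed under
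adjoints, because $S_t$ has a real basis. So condition (a) holds for any
two real values of $t$. We take
\begin{equation}
  G_1=G(t_+),\qquad G_2=G(t_-),\qquad t_\pm=1\pm\sqrt2.
\end{equation}
The numbers $t_\pm$ are the roots of $t^2=2t+1$. Their product is $-1$,
and this gives condition (c).

\begin{lemma}\label{lem:code}
The subspaces $G_1,G_2$ satisfy condition (c) with the isometry
\begin{equation}
  V\ket a=\frac12\sum_{i=0}^3
  \bigl(\ket a\ket i\bigr)\ox\bigl(\ket a\ket i\bigr),\qquad a=1,\dots,r.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each parameter appears twice in Eq.~\eqref{eq:matrix}, once with a factor
$t$ and once without. So if $X\in S_{t_+}$ has parameters
$\alpha_i,\beta_i$ and $Y\in S_{t_-}$ has parameters $\alpha'_i,\beta'_i$,
then
\begin{equation}\label{eq:orth}
  \sum_{i,j}X_{ij}Y_{ij}
  =(t_+t_-+1)\sum_i(\alpha_i\alpha'_i+\beta_i\beta'_i)=0.
\end{equation}
The left side is unchanged if $X$ and $Y$ are both transposed. Now for
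$A\in G_1$ and $B\in G_2$,
\begin{equation}
  \bra aV^\dagger(A\ox B)V\ket b
  =\frac14\sum_{i,j}(A_{ab})_{ij}(B_{ab})_{ij}.
\end{equation}
For $a\neq b$ this vanishes by Eq.~\eqref{eq:orth}. For $a=b$ it does not
depend on $a$, as the diagonal blocks are equal.
\end{IEEEproof}

Only condition (b) is left.

\begin{lemma}\label{lem:su}
Both $G_1$ and $G_2$ are strongly unextendible.
\end{lemma}

\begin{IEEEproof}
Let $t=t_+$, and consider the operator
\begin{equation}
  P=\sum_{i=0}^3\bigl(\proj{u_i}+\proj{v_i}\bigr),
\end{equation}
whose support is $S_t$. Its diagonal entries are $t^2=1+2t$ at the eight
basis vectors $\ket{i,i}$ and $\ket{i,i+1}$, and $1$ at the other eight.
The partial transpose leaves these in place. By Eq.~\eqref{eq:pt}, it acts
on the off-diagonal terms as
\begin{subequations}
\begin{align}
  t\ket{i,i}\bra{i-1,i+1}&\mapsto t\ket{i,i+1}\bra{i-1,i},\\
  t\ket{i,i+1}\bra{i+1,i}&\mapsto t\ket{i,i}\bra{i+1,i+1},
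\end{align}
\end{subequations}
and correspondingly on their adjoints. Put
\begin{subequations}
\begin{align}
  \ket{f_i}&=\ket{i,i+1}+\ket{i-1,i},\\
  \ket{g_i}&=\ket{i,i}+\ket{i+1,i+1}.
\end{align}
\end{subequations}
Each $\ket{i,i}$ and each $\ket{i,i+1}$ occurs in exactly two of these
eight vectors, so comparing entries gives
\begin{equation}\label{eq:sos}
  P^\Gamma=I+t\sum_{i=0}^3\bigl(\proj{f_i}+\proj{g_i}\bigr)\geq I.
\end{equation}
The swapped operator $\tilde P=F_4PF_4$ has support $S_t^T$, and
$\tilde P^\Gamma=F_4(P^\Gamma)^TF_4\geq I$ as well.

Next we assemble the blocks. Let $\ket\omega=\sum_{a=1}^r\ket{a,a}$ be the
vector identified with the $r\times r$ identity matrix, and set
\begin{multline}
  R=\tfrac12\proj\omega\ox I\\
  +\sum_{a<b}\bigl(\proj{a,b}\ox P+\proj{b,a}\ox\tilde P\bigr).
\end{multline}
Then $R\geq0$, and by Eq.~\eqref{eq:G} each term is supported in $G_1$.
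Since $(\proj\omega)^\Gamma=F_r$,
\begin{equation}
  R^\Gamma\geq\Bigl(\tfrac12F_r+\sum_{a\neq b}\proj{a,b}\Bigr)\ox I
  \geq\tfrac12I.
\end{equation}
For the last step, note that $F_r$ fixes each $\ket{a,a}$, and preserves
the span of the $\ket{a,b}$ with $a\neq b$, where its eigenvalues are
$\pm1$. By Lemma~\ref{lem:ppt}, $G_1$ is strongly unextendible.

Finally, $\sigma(t_+)=t_-$ by Eq.~\eqref{eq:sigma}. So $\sigma$ takes the
matrix~\eqref{eq:matrix} with parameters $t_+,\alpha_i,\beta_i$ to the one
with parameters $t_-,\sigma(\alpha_i),\sigma(\beta_i)$. Hence
$\sigma(S_{t_+})=S_{t_-}$ and $\sigma(G_1)=G_2$. By
Lemma~\ref{lem:galois}, $G_2$ is strongly unextendible.
\end{IEEEproof}

All three conditions of Lemma~\ref{lem:channels} now hold, with $d=4r$.
Applying it with $N=d_E$ proves the main result.

\begin{theorem}\label{thm:main}
Take integers $r\geq2$ and $d_E\geq16+8r(r-1)$, and put $d_A=4r$ and
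$d_B=d_Ad_E$. There is a pair of channels $\cE_1,\cE_2$ with the following
properties.
\begin{itemize}
\item Both have input space $\CC^{d_A}$, output space $\CC^{d_B}$, and
  $d_E$ linearly independent Kraus operators.
\item $C_0(\cE_1)=C_0(\cE_2)=0$, and so also $Q_0(\cE_1)=Q_0(\cE_2)=0$.
\item One use of $\cE_1\ox\cE_2$ transmits an $r$-dimensional quantum
  system exactly, so $Q_0(\cE_1\ox\cE_2)\geq\log_2r\geq1$.
\end{itemize}
\end{theorem}

For $r=12$ the requirement is $d_E\geq1072$. We may therefore take
\begin{equation}
  d_A=48,\qquad d_E=1140,\qquad d_B=54720,
\end{equation}
which is the main theorem of Ref.~\cite{CS}, with the lower bound on the
joint capacity raised from $1$ to $\log_212$. For $r=2$ we may take
$d_A=8$, $d_E=32$ and $d_B=256$.

\section{Conclusions}\label{sec:conclusions}

The proof uses three properties of the quadratic $t^2-2t-1$. Its roots
multiply to $-1$, which makes the two subspaces orthogonal and gives the
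joint channel its code. Its positive root yields the sum of squares in
Eq.~\eqref{eq:sos}, which excludes zero-error communication over any number
of copies of $\cE_1$. And it is irreducible over $\QQ$, so the same
conclusion holds for $\cE_2$. These observations replace the algebraic sets,
the unextendible product bases and the measure arguments of
Refs.~\cite{CCH,CS}. They also show that the effect can be large: whenever
$d_A\geq8$ is a multiple of $4$, two channels with $C_0=0$ can jointly
transmit $\log_2d_A-2$ qubits.

The conjugation step cannot be replaced by a second use of
Lemma~\ref{lem:ppt} on $S_{t_-}$. If $Q\geq0$ were supported there and had
$Q^\Gamma>0$, we would have $0=\tr PQ=\tr P^\Gamma Q^\Gamma>0$. Because
$\sigma$ does not respect absolute values, our argument shows that outputs
of $\cE_2^{\ox k}$ always overlap, but gives no estimate of the overlap. We
leave open how fast the smallest overlap decays with $k$, and whether the
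input dimension $8$ can be reduced.

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,''
\emph{IRE Trans. Inf. Theory}, vol.~2, p.~8, 1956.

\bibitem{MA}
R.~A.~C. Medeiros and F.~M. de~Assis, ``Quantum zero-error capacity,''
\emph{Int. J. Quantum Inf.}, vol.~3, p.~135, 2005.

\bibitem{SY}
G.~Smith and J.~Yard, ``Quantum communication with zero-capacity
channels,'' \emph{Science}, vol.~321, p.~1812, 2008.

\bibitem{CCH}
T.~S. Cubitt, J.~Chen, and A.~W. Harrow, ``Superactivation of the
asymptotic zero-error classical capacity of a quantum channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, p.~8114, 2011. arXiv:0906.2547.

\bibitem{Duan}
R.~Duan, ``Super-activation of zero-error capacity of noisy quantum
channels,'' arXiv:0906.2527, 2009.

\bibitem{CS}
T.~S. Cubitt and G.~Smith, ``An extreme form of superactivation for quantum
zero-error capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, p.~1953,
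2012. arXiv:0912.2737.

\bibitem{SS}
M.~E. Shirokov and T.~V. Shulman, ``On superactivation of zero-error
capacities and reversibility of a quantum channel,''
\emph{Commun. Math. Phys.}, vol.~335, p.~1159, 2015. arXiv:1309.2610.

\bibitem{LWD}
Y.~Li, X.~Wang, and R.~Duan, ``Indistinguishability of bipartite states by
positive-partial-transpose operations in the many-copy scenario,''
\emph{Phys. Rev. A}, vol.~95, 052346, 2017. arXiv:1702.00231.

\bibitem{CHLMW}
T.~Cubitt, A.~W. Harrow, D.~Leung, A.~Montanaro, and A.~Winter,
``Counterexamples to additivity of minimum output $p$-R\'enyi entropy for
$p$ close to $0$,'' \emph{Commun. Math. Phys.}, vol.~284, p.~281, 2008.
arXiv:0712.3628.

\bibitem{Yale}
P.~B. Yale, ``Automorphisms of the complex numbers,'' \emph{Math. Mag.},
vol.~39, p.~135, 1966.

\bibitem{DSW}
R.~Duan, S.~Severini, and A.~Winter, ``Zero-error communication via quantum
channels, noncommutative graphs, and a quantum Lov\'asz number,''
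\emph{IEEE Trans. Inf. Theory}, vol.~59, p.~1164, 2013. arXiv:1002.2514.

\bibitem{KL}
E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,''
\emph{Phys. Rev. A}, vol.~55, p.~900, 1997.

\end{thebibliography}

\end{document}
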